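# Consistent gain attribution for tree ensembles: near-linear time approximation for independent features

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical gain importance of a tree ensemble is cheap, but it can fall when the model comes to rely more on a feature. Lundberg and Lee (2017) repaired this defect for individual predictions and left open a fast dataset-level algorithm for gain. We resolve this problem for squared error and independent features with known marginals.

For $T$ trees with at most $L$ leaves, depth at most $D$, and $M$ features, a randomized algorithm estimates every dataset-level SHAP value within a factor $1\pm\varepsilon$ in $\tilde O((M+TLD)/\varepsilon^2)$ arithmetic operations. The factor $D$ disappears if we also allow an additive error that is polynomially small relative to the squared leaf values. The algorithm reads each tree once and keeps $\tilde O(1/\varepsilon^2)$ numbers per feature, and we prove that $\Omega(1/\varepsilon^2)$ bits per feature are necessary.

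Under the Orthogonal Vectors hypothesis, approximation is unavoidable. Every consistent way of dividing the gain, symmetric or not, takes essentially quadratic time to compute exactly, even for one tree.

## 1 Introduction

Users of a tree ensemble often want to know which features account for its accuracy over a whole population. The usual answer is *gain*: keep one counter per feature, and add the loss reduction of each split to the counter of its feature. This takes one pass over the model.

Lundberg and Lee (2017) showed that gain is inconsistent and that Shapley values remove the problem. Their Tree SHAP algorithm explains one prediction in $O(TLD^2)$ time, and their conclusion asks for a fast counterpart for gain. The difficulty is that squared error is quadratic in the model. Any two leaves can reinforce or cancel each other, even when they lie in different trees.

Here we show that, for independent features, these pairs need not be examined. Our main result is a randomized algorithm, Gain Sketch, that estimates the SHAP value for gain $\psi_i$ of every feature $i$ with error at most $\varepsilon(\psi_i+\tau)$. It uses

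$$\tilde O\!\left(\frac{M+TL\min\{D,\ \log(2+V^2/\tau)\}}{\varepsilon^2}\right)$$

arithmetic operations. Here $\tau\ge0$ is chosen by the user, $V$ bounds the sum of the absolute leaf values, and $\tilde O$ hides logarithmic factors. Taking $\tau=0$ gives a purely relative error, however small the attribution is and however much the trees cancel. Taking $\tau=V^2/(TL)^c$, for any constant $c$, gives time nearly linear in the model size at every depth.

We also show that no other consistent definition of importance is easy to compute exactly, assuming the Orthogonal Vectors hypothesis. Under that hypothesis, the inconsistency of gain is forced by its speed: any linear-time rule that divides a tree's variance exactly, and gives zeros on constant trees, must be inconsistent.

We first review existing methods (Section 2) and prove the time lower bound (Section 3). We then present Gain Sketch (Section 4) and show that its memory is nearly optimal (Section 5).

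## 2 Current gain attributions are inconsistent or slow

Throughout, the features $X_1,\dots,X_M$ are independent. An ensemble is a function
$$f=\sum_\ell v_\ell\,\mathbf 1_{R_\ell},\qquad R_\ell=\prod_j A_{\ell j},$$
where $\ell$ runs over the leaves of all trees. Each $A_{\ell j}$ is an interval, and each box $R_\ell$ restricts at most $D$ features. We assume $1\le D\le L$.

The gain from observing a set $S$ of features is the reduction in mean squared error,
$$G_f(S)=\operatorname{Var}f-E\big(f-E[f\mid X_S]\big)^2=\operatorname{Var}E[f\mid X_S].$$
The gain calculations in Figure 1 of Lundberg and Lee (2017) are an instance of this setting. The *SHAP values for gain* are
$$\psi_i=\sum_{S\not\ni i}\frac{|S|!\,(M-|S|-1)!}{M!}\,\big[G_f(S\cup\{i\})-G_f(S)\big].$$
They are called Shapley effects in sensitivity analysis (Owen, 2014; Song et al., 2016), and are a squared-error case of SAGE (Covert et al., 2020).

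We use the orthogonal ANOVA decomposition $f=\sum_S f_S$. The component $f_S$ depends only on $X_S$ and has mean zero in each of those features. Put $w_S=\|f_S\|^2=Ef_S^2$ for $S\neq\emptyset$. Then (Owen, 2014)
$$G_f(S\cup\{i\})-G_f(S)=\sum_{R\subseteq S}w_{R\cup\{i\}}\quad(i\notin S),\qquad \psi_i=\sum_{S\ni i}\frac{w_S}{|S|}.\tag{1}$$
For an ensemble, $w_S=0$ whenever $|S|>D$.

Existing consistent approaches either sample the model or expand it. Sampling methods (Song et al., 2016; Covert et al., 2020) control additive error. Relative error can cost them exponentially many evaluations, since a conjunction of $D$ fair bits is nonzero on only a $2^{-D}$ fraction of inputs.

Expansion methods sum over pairs of leaves or subsets of paths. Horiguchi and Pratola (2023) estimate Shapley effects by evaluating the closed form of Horiguchi et al. (2021) for $G_f(S)$ on random sets $S$. Q-SHAP (Jiang et al., 2025) takes $O(L^2D^2)$ time per tree and observation, and treats boosting stages separately. Guha (2026) handles the squared loss of a whole forest, using either all pairs of leaves or a table with up to $2^D$ entries per leaf. The last two works are exact and allow arbitrary samples. They use Tree SHAP's cover-weighted averages, which equal conditional expectations when the covers come from independent features.

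For individual predictions, the cost of Tree SHAP has been reduced to $O(TLD)$ (Karczmarz et al., 2022; Yu et al., 2022). Those algorithms use additivity over trees, which fails for $\psi$.

## 3 Exact consistency is as hard as Orthogonal Vectors

In this section all features are uniform on $[0,1]$.

**Definition 1.** A **consistent gain attribution** assigns a vector $\theta(f)\in\mathbb R^M$ to every ensemble on $M$ features, for every $M$, such that:

1. $\sum_i\theta_i(f)=\operatorname{Var}f$.
2. $\theta(f)=0$ when $f$ is constant.
3. If $G_{f'}(S\cup\{i\})-G_{f'}(S)\ge G_f(S\cup\{i\})-G_f(S)$ for all $S$, then $\theta_i(f')\ge\theta_i(f)$.

These are dataset-level forms of local accuracy, missingness and consistency. We assume neither symmetry nor linearity. Besides $\psi$, the class contains the attribution along any fixed feature order and all mixtures of these (Weber, 1988).

The *Orthogonal Vectors hypothesis* states that for every $\gamma>0$ there is a $c$ with the following property. No bounded-error randomized algorithm decides in $O(n^{2-\gamma})$ time whether two lists of $n$ vectors in $\{0,1\}^d$, with $d\le c\log_2n$, contain an orthogonal pair with one vector from each list. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

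**Theorem 1.** *Assume the Orthogonal Vectors hypothesis. For every $\gamma\in(0,1)$ there is an $a>0$ such that the following holds for every consistent gain attribution $\theta$. No algorithm, given a single tree $f$, a feature $i$ and $\varepsilon>0$, returns $\theta_i(f)$ within a factor $1\pm\varepsilon$ with probability $2/3$ in time*
$$L^{2-\gamma}\,\varepsilon^{-a}\operatorname{poly}(D,M).$$
*This holds even when the leaf values are 0 or 1, and $D$, $M$ and the bit lengths of the thresholds are $O(\log L)$.*

In particular, exact computation takes essentially quadratic time. The proof needs one consequence of the axioms.

**Lemma 1.** *The value $\theta_i(f)$ is nonnegative and depends only on $(w_S)_{S\ni i}$. Viewed as a function of $w$, it satisfies $|\theta_i(w)-\theta_i(w')|\le\|w-w'\|_1$.*

*Proof.* Let $\chi(x)$ be $1$ for $x\le1/2$ and $-1$ otherwise. Every nonnegative vector $w$ arises from a tree, namely one computing $\sum_S\sqrt{w_S}\prod_{j\in S}\chi(x_j)$.

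By (1) and property 3, $\theta_i$ depends only on $(w_S)_{S\ni i}$ and is nondecreasing in $w$. Property 2 then gives $\theta_i\ge0$.

Let $w''$ be the coordinatewise maximum of $w$ and $w'$. The differences $\theta_j(w'')-\theta_j(w')$ are nonnegative and sum to $\|w''-w'\|_1$. Hence
$$\theta_i(w)-\theta_i(w')\le\theta_i(w'')-\theta_i(w')\le\|w-w'\|_1.$$
Exchanging $w$ and $w'$ completes the proof. ∎

We will hide a hard quantity in the interaction of all $M$ features. We do not know how $\theta$ shares this interaction. However, we can recover each feature's share from a separate tree, and the shares must sum to the whole.

*Proof of Theorem 1.* Take $c$ from the hypothesis with $\gamma/3$ in place of $\gamma$. Consider two lists of $n$ vectors, repeating vectors so that $n$ is a power of two. Put $m=d+2$, $M=m+1$ and $\beta=2^{-d}n^{-2}$. Let $\eta$ be the largest power of two not exceeding $\beta/(4M^2)$. Divide $(0,\eta]$ into equal intervals $I_1,\dots,I_n$.

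*Encoding the lists.* Define 0–1 functions $p$ and $q$ of $m$ coordinates $(u,u',z_1,\dots,z_d)$. Both vanish outside $[0,\eta]^m$. Inside this cube:

- $p=1$ when, for the index $r$ with $u\in I_r$, we have $z_j\le\eta/2$ at every nonzero position $j$ of the $r$th vector of the first list.
- $q=1$ when, for the index $s$ with $u'\in I_s$, we have $z_j>\eta/2$ at every nonzero position $j$ of the $s$th vector of the second list.

Each is computed by a binary search followed by $O(d)$ tests. So each is a tree with $O(nd)$ leaves and depth $O(d+\log n)$.

If no pair is orthogonal, then $E[pq]=0$. An orthogonal pair gives $E[pq]\ge(\eta/n)^2(\eta/2)^d=\beta\eta^m$. Put $h=(p-q)/2$ and
$$W=Eh^2=\tfrac14(Ep+Eq)-\tfrac12E[pq].$$
Note that $W\le\eta^m/4$. The quantities $Ep$ and $Eq$ are sums of $n$ box volumes and take $\tilde O(n)$ time. It therefore suffices to find $W$ with error less than $\beta\eta^m/4$.

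*Almost all of $h$ lies in its top interaction.* Let $E_j$ average over coordinate $j$. Since $h$ vanishes unless that coordinate is at most $\eta$, Cauchy–Schwarz gives $\|E_jh\|^2\le\eta W$. Hence
$$\sum_{R\ne[m]}\|h_R\|^2\le\sum_j\|E_jh\|^2\le m\eta W.\tag{2}$$

*Collecting the shares.* For each $i\in[M]$, let $f^{(i)}$ be the tree that splits on $x_i\le1/2$ and then evaluates $p$ on the left and $q$ on the right, using the other $m$ features. Thus
$$f^{(i)}=\tfrac12(p+q)+\chi(x_i)h.$$
By Lemma 1, $\theta_i(f^{(i)})=\theta_i(\chi(x_i)h)$, and this number lies in $[0,W]$.

Let $w^*$ equal $W$ on the set $[M]$ and zero elsewhere. By (2), the vector $w$ of $\chi(x_i)h$ is within $2m\eta W$ of $w^*$ in $\ell_1$. Since $\sum_i\theta_i(w^*)=W$, Lemma 1 yields
$$\Big|\sum_i\theta_i(f^{(i)})-W\Big|\le2M^2\eta W.$$

Run the supposed algorithm on each pair $(f^{(i)},i)$ with $\varepsilon=\eta$, taking the median of $O(\log M)$ runs. With probability at least $2/3$, the sum of the answers differs from $W$ by at most $3M^2\eta W\le\frac3{16}\beta\eta^m$. This decides the instance.

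Finally, $1/\eta\le8M^2n^{c+2}$. With $a=\gamma/(2c+4)$, the total time is $n^{2-\gamma/2}\operatorname{polylog}n$, contradicting the choice of $c$. ∎

## 4 Gain Sketch: fast SHAP values for gain

We begin with a direct quadratic method and then give the fast one. Both start from the functions
$$g_{i,t}=\sum_{S\ni i}t^{(|S|-1)/2}f_S,\qquad 0\le t\le1.$$
By orthogonality and (1),
$$\psi_i=\int_0^1\|g_{i,t}\|^2\,dt.\tag{3}$$
This is an instance of the multilinear formula of Owen (1972).

### 4.1 Computing the values directly in $O(T^2L^2D^2)$ time

Let $p_{\ell j}=\Pr[X_j\in A_{\ell j}]$, and let $c_j^{\ell\ell'}$ be the covariance of the indicators of $A_{\ell j}$ and $A_{\ell'j}$. Expanding (3) gives
$$\psi_i=\sum_{\ell,\ell'}v_\ell v_{\ell'}\,c_i^{\ell\ell'}\int_0^1\prod_{j\ne i}\big(p_{\ell j}p_{\ell'j}+t\,c_j^{\ell\ell'}\big)\,dt.$$
Each pair of leaves has at most $2D$ factors different from 1, so it can be processed in $O(D^2)$ operations. The terms have both signs and may nearly cancel. Sampling pairs therefore gives no general bound on relative error.

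### 4.2 Estimating the values in near-linear time

Suppose each feature has at most $B$ ordered bins with known positive probabilities, and all splits fall between bins. For a given ensemble this loses nothing, because its own thresholds define $O(M+TL)$ bins in total.

Fix a bound $V\ge\sum_\ell|v_\ell|$ and a number $\tau\ge0$. Put
$$K=\min\{D,\ \lceil\log_2(2+V^2/\tau)\rceil\},$$
with $K=D$ when $\tau=0$. The notation $\tilde O$ hides factors polylogarithmic in $M,B,T,L,1/\varepsilon$ and $1/\delta$. We count operations on real numbers, and discuss bit lengths in Section 4.4.

**Theorem 2.** *Let the features be independent and let $\varepsilon,\delta\in(0,1)$. For every ensemble, Algorithm 1 returns nonnegative estimates such that, with probability at least $1-\delta$,*
$$|\hat\psi_i-\psi_i|\le\varepsilon(\psi_i+\tau)\quad\text{for all }i.$$
*After linear-time preprocessing of the bin probabilities, it uses $\tilde O((M+TLK)/\varepsilon^2)$ operations. Given the bins and the bounds $D,V$ in advance, it reads each tree once. Apart from the read-only bin tables, it keeps $O(M\varepsilon^{-2}\log(D+1)\log(2M/\delta))$ numbers between trees.*

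The idea is to construct a random linear functional $U_1$ with $E\,U_1(g)^2=\operatorname{Var}g$ and a small fourth moment. By linearity, $U_1(g_{i,t})$ can be accumulated tree by tree. Squaring at the end then accounts for all pairs of leaves. This is the principle of Alon et al. (1999).

Our construction adapts the recursive tensor sketch of Ahle et al. (2020), which merges tensor factors along a binary tree. Their guarantee requires a width proportional to the number of factors. Here that number is $M$, which can be of order $TL$. We instead carry means exactly and compress only the product of two fluctuations. The required width then depends on the order of the interactions, and not on $M$.

**The sketch.** Pad $M$ to a power of two with constant features. Place the features at the leaves of a complete binary *index tree*, unrelated to the trees of the model. Let $k$ be the smallest power of four with $k\ge8K$. For each index node $\nu$ we define a random linear map $U^\nu$ from functions of the features below $\nu$ to $\mathbb R^k$. It vanishes on constants.

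At a feature $j$, arrange its bins in a balanced binary hierarchy. For each block whose halves $J,J'$ have probabilities $p,p'$, normalize $p'\mathbf 1_J-p\mathbf 1_{J'}$ to unit norm. The resulting Haar functions $e_{js}$ form an orthonormal basis of the mean-zero functions of $X_j$. Set
$$U^j_c(g)=\sum_s\xi_{jcs}\,E[g\,e_{js}],\qquad c=1,\dots,k,$$
with independent uniform signs $\xi_{jcs}$. An interval indicator has only $O(\log B)$ nonzero Haar coefficients, and prefix sums of the bin probabilities give each in constant time.

At an internal node $\nu$, draw a sampled randomized Hadamard transform (compare Ailon and Chazelle, 2006):
$$(\Gamma_\nu y)_c=\zeta_c\,\big(H(\sigma\odot y)\big)_{\pi(c)}.$$
Here $H$ is the orthogonal Hadamard matrix with entries $\pm k^{-1/2}$, and $\odot$ is the coordinatewise product. The $\sigma_c$ and $\zeta_c$ are uniform signs, and the $\pi(c)$ are uniform in $[k]$. All choices are independent. Applying $\Gamma_\nu$ takes $O(k\log k)$ operations.

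Let $a,b$ be the children of $\nu$. Write $g=Eg+g^a+g^b+g^{ab}$, where the last three terms collect the nonconstant ANOVA components involving only features below $a$, only features below $b$, and features below both. Define
$$U^\nu(g)=U^a(g^a)+U^b(g^b)+\Gamma_\nu W(g),\qquad W_c(g)=(U^a_c\otimes U^b_c)(g^{ab}).\tag{4}$$
The tensor product of two functionals sends a product of functions to the product of their values, and extends linearly. We write $U$ for the map at the root.

Represent a function by the *pair* consisting of its mean and its sketch. If two functions below $a$ and $b$ have pairs $(m_a,u_a)$ and $(m_b,u_b)$, then by (4) their product has the pair
$$\big(m_am_b,\ \ m_bu_a+m_au_b+\Gamma_\nu(u_a\odot u_b)\big).\tag{5}$$
Merging with $(1,0)$ changes nothing, so features absent from a path add no noise.

**The algorithm.** Put $\Lambda=\ln(D+1)$, and define a probability density on $[0,1]$ by
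$$q(t)=\frac1{\Lambda\,(1-t+1/D)}.$$
Let $r=\lceil72\Lambda/\varepsilon^2\rceil$, and let $r'$ be the smallest odd integer with $r'\ge8\ln(M/\delta)$.

**Algorithm 1: Gain Sketch**

```
procedure INITIALIZE
    for each of r·r' independent copies:
        draw t from q, draw U, and set C[1..M] = 0

procedure ADDTREE(tree)
    for each copy:
        every A_j is unrestricted; every pair is implicitly (1, 0)
        record F(λ) = RECURSE(root of tree) as an arithmetic program
        C = C + ∇F(√t, ..., √t), by reverse-mode differentiation

procedure RECURSE(node)
    if node is a leaf with value v:
        return v · (first sketch coordinate at the index root)
    j = split feature of node;  total = 0
    for each child of node:
        restrict A_j to the child's side;  p = Pr[X_j in A_j]
        set the pair of feature j to (p, λ_j · U^j(indicator of A_j))
        recompute the pairs of the index ancestors of j by (5)
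        total = total + RECURSE(child)
        restore A_j and the changed pairs
    return total

procedure REPORT(i)
    divide the copies into r' groups of size r
    return the median of the group averages of C[i]² / q(t)
```

Gradients are used to obtain all instance-level attributions at once by Li et al. (2026) and Wettenstein et al. (2026). Updating a recursive sketch along one path appears in Reddy et al. (2022).

### 4.3 The noise depends only on interaction order

Put $\rho=1+4/k$ and define
$$\|g\|_\rho^2=\sum_{S\ne\emptyset}\rho^{|S|-1}\|g_S\|^2.$$
For the induction we allow functions with values in any Euclidean space, with norm $|\cdot|$. Sketches act on each component, and variances are summed over components. Let $\kappa_{cd}=3$ if $c=d$, and $\kappa_{cd}=1$ otherwise.

**Lemma 2.** *At every index node $\nu$, for all vector-valued $g,h$ and all $c,d\in[k]$:*

*(a) $E|U^\nu_c(g)|^2=\operatorname{Var}g$.*

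*(b) $E\big[|U^\nu_c(g)|^2\,|U^\nu_d(h)|^2\big]\le\kappa_{cd}\,\|g\|_\rho^2\,\|h\|_\rho^2$.*

*(c) Negating the single functional $U^\nu_c$ does not change the law of $U^\nu$.*

Part (b) is analogous to Bonami's lemma (see O'Donnell, 2014). For evaluation at a random point of the Boolean cube, that lemma weights an interaction of order $s$ by $3^s$. Here the weight is only $(1+4/k)^{s-1}$.

*Proof.* For fixed vectors $y_s$ and independent uniform signs $\sigma_s$, expansion and Cauchy–Schwarz give
$$E\Big|\sum_s\sigma_sy_s\Big|^4\le\sum_s|y_s|^4+6\sum_{s<s'}|y_s|^2|y_{s'}|^2\le3\Big(\sum_s|y_s|^2\Big)^2.\tag{6}$$

At a single feature, (a) is Parseval's identity and (c) is immediate. Part (b) follows from independence if $c\ne d$, and from (6) and Cauchy–Schwarz if $c=d$.

Now assume the lemma at the children $a,b$ of $\nu$. Write the three terms of (4) as $P(g)+Q(g)+Z(g)$. Put
$$x=\|g^a\|_\rho^2,\qquad y=\|g^b\|_\rho^2,\qquad z=\|g^{ab}\|_\rho^2,$$
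so that $\|g\|_\rho^2=x+y+z$. Define $x',y',z'$ from $h$ in the same way.

*Step 1: signs.* We claim that the joint law of the maps $(P,Q,Z)$ is unchanged by negating any one of their $3k$ coordinates. To negate $Z_c$, negate $\zeta_c$. To negate $P_c$, negate both $U^a_c$ and $\sigma_c$. This preserves the law by induction and leaves $Z$ unchanged. The same argument works for $Q_c$.

This proves (c). It also lets us multiply the $3k$ coordinates by fresh independent signs inside any expectation.

*Step 2: the product before mixing.* Expand $g^{ab}=\sum_se_sg_s$. Here $e_s$ ranges over the nonconstant product Haar functions below $a$, with feature set $S_s$, and each $g_s$ is a mean-zero function below $b$. Stack the $g_s$ into one vector-valued function
$$\tilde g=\big(\rho^{(|S_s|-1)/2}g_s\big)_s,\qquad\text{so that}\qquad\|\tilde g\|_\rho^2=z/\rho.$$
Conditionally on $U^b$,
$$W_c(g)=U^a_c\Big(\sum_se_s\,U^b_c(g_s)\Big),\qquad\Big\|\sum_se_s\,U^b_c(g_s)\Big\|_\rho^2=|U^b_c(\tilde g)|^2.$$
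Applying (a) at both children gives $E|W_c(g)|^2=\|g^{ab}\|^2$. Applying (b) first at $a$ and then at $b$ gives
$$E\big[|W_c(g)|^2|W_d(h)|^2\big]\le\kappa_{cd}\,E\big[|U^b_c(\tilde g)|^2|U^b_d(\tilde h)|^2\big]\le\kappa_{cd}^2\,zz'/\rho^2.\tag{7}$$
Applying (b) at $a$ and then (a) at $b$ gives
$$E\big[|P_c(g)|^2|W_d(h)|^2\big]\le\kappa_{cd}\,x\,E|U^b_d(\tilde h)|^2\le\kappa_{cd}\,xz'/\rho.\tag{8}$$
By symmetry, (8) also holds with $Q,y$ in place of $P,x$.

*Step 3: mixing.* Let $\omega(g)=\frac1k\sum_d|W_d(g)|^2$. Averaging (7) over $c,d$ and (8) over $d$ gives
$$E[\omega(g)\omega(h)]\le\frac{1+8/k}{\rho^2}\,zz'\le zz',\qquad E\big[|P_c(g)|^2\omega(h)\big]\le\frac{1+2/k}{\rho}\,xz'\le xz'.\tag{9}$$

Condition on $U^a$ and $U^b$. For every $\sigma$, orthogonality of $H$ shows that $|Z_c(g)|^2$ averages to $\omega(g)$ over $\pi(c)$. Distinct $\pi(c)$ are independent. For every $\pi(c)$, the vector $Z_c(g)$ is a random signed sum of the vectors $W_d(g)/\sqrt k$. Writing $E_\nu$ for the average over $\Gamma_\nu$, and using (6), we get
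$$\begin{aligned}
E_\nu|Z_c(g)|^2&=\omega(g),\\
E_\nu\big[|Z_c(g)|^2|Z_d(h)|^2\big]&=\omega(g)\omega(h)\qquad(c\ne d),\\
E_\nu|Z_c(g)|^4&\le3\,\omega(g)^2.
\end{aligned}\tag{10}$$

*Step 4: combining the terms.* Put $N_c(g)=|P_c(g)|^2+|Q_c(g)|^2+|Z_c(g)|^2$. By Step 1,
$$E|U^\nu_c(g)|^2=EN_c(g)=\|g^a\|^2+\|g^b\|^2+\|g^{ab}\|^2,$$
which is (a).

For all $c,d$, including $c=d$, the independence of $P$ and $Q$ together with (9) and (10) gives
$$E\big[|P_c(g)|^2|Q_d(h)|^2\big]\le xy',\quad E\big[|P_c(g)|^2|Z_d(h)|^2\big]\le xz',\quad E\big[|Q_c(g)|^2|Z_d(h)|^2\big]\le yz'.$$
The same bounds hold with $g$ and $h$ exchanged.

If $c\ne d$, the $PP$ and $QQ$ terms are at most $xx'$ and $yy'$ by induction. The $ZZ$ term is at most $zz'$ by (9) and (10). Step 1 then gives
$$E\big[|U^\nu_c(g)|^2|U^\nu_d(h)|^2\big]=E[N_c(g)N_d(h)]\le(x+y+z)(x'+y'+z').$$

If $c=d$, Step 1 and the first inequality in (6) give
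$$E|U^\nu_c(g)|^4\le3x^2+3y^2+3z^2+6(xy+xz+yz)=3(x+y+z)^2.$$
Cauchy–Schwarz completes the proof of (b). ∎

The next lemma removes the dependence on depth. Even deep trees place exponentially little weight on high-order interactions.

**Lemma 3.** *Every ensemble satisfies $\sum_S2^{|S|}\|f_S\|^2\le V^2$. Consequently, for all $i$ and $t\in[0,1]$,*
$$E\,U_1(g_{i,t})^4\le9\big(\|g_{i,t}\|^2+\tau\big)^2.$$

*Proof.* The square root of the weighted sum is a norm. For the indicator of a box with side probabilities $p_j$, the sum equals
$$\prod_j\big(p_j^2+2p_j(1-p_j)\big)=\prod_j\big(1-(1-p_j)^2\big)\le1.$$
The triangle inequality gives the first claim.

We next show that
$$\|g_{i,t}\|_\rho^2\le\rho^K\big(\|g_{i,t}\|^2+\tau\big).$$
If $K=D$, this holds because $f_S=0$ for $|S|>D$. Otherwise $2^{-K}V^2\le\tau$. Since $1\le\rho\le2$, we have $\rho^s\le\rho^K(1+2^{s-K})$ for all $s\ge0$, and the bound follows from the first claim.

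Now apply Lemma 2(b), noting that $3\rho^{2K}\le3e^{8K/k}\le3e<9$. ∎

### 4.4 Accuracy and cost

*Proof of Theorem 2.*

*What the counters contain.* For $\lambda\in\mathbb R^M$, define
$$f^\lambda=\sum_S\Big(\prod_{j\in S}\lambda_j\Big)f_S=\sum_\ell v_\ell\prod_j\big(p_{\ell j}+\lambda_j(\mathbf 1_{A_{\ell j}}-p_{\ell j})\big).$$
By (5), when RECURSE reaches leaf $\ell$, the index root holds the pair of the $\ell$th product. The polynomials $F$ of all the trees therefore sum to $U_1(f^\lambda)$. Differentiating at $\lambda=(\sqrt t,\dots,\sqrt t)$ shows that the final counters are
$$C_i=U_1(g_{i,t}).\tag{11}$$

*Accuracy.* Let $Y=C_i^2/q(t)$. The function $g_{i,t}$ has mean zero, so Lemma 2(a) and (3) give $EY=\psi_i$.

For $1\le s\le D$ we have $st^{s-1}(1-t)\le1-t^s\le1$, and hence $t^{s-1}(1-t+1/D)\le2/s$. Also $1/q(t)\le2\Lambda$. By (1), for every $t$,
$$\frac{\|g_{i,t}\|^2+\tau}{q(t)}\le2\Lambda(\psi_i+\tau).$$
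Lemma 3 now gives
$$EY^2\le9\int_0^1\frac{(\|g_{i,t}\|^2+\tau)^2}{q(t)}\,dt\le18\Lambda(\psi_i+\tau)^2.$$

By Chebyshev's inequality, a group average has error above $\varepsilon(\psi_i+\tau)$ with probability at most $1/4$. If $\psi_i+\tau=0$, the average is zero almost surely. By Hoeffding's inequality, the median fails with probability at most $e^{-r'/8}\le\delta/M$. A union bound covers all features.

*Memory.* Fix $g$ and the randomness at all but one index node. Then $U_1(g)$ is an affine function of that node's signs $\xi$, or of the entries of its matrix $\Gamma_\nu$. Each monomial in its fourth power involves at most four $\xi$'s, or at most four $\sigma_d$'s and four pairs $(\zeta_c,\pi(c))$.

We can therefore replace these families, one node at a time, by four-wise independent families without changing the second or fourth moment. Distinct families remain independent. Each is generated by a random cubic polynomial over a field of size $O(kB)$ and characteristic two.

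The accuracy argument used only these two moments. So each copy needs only $O(M)$ short seeds, $M$ counters and the number $t$.

*Time.* Each edge of a model tree requires one interval sketch and $\log_2M$ merges. The program for $F$ thus has size
$$O\big(Lk(1+\log B+\log k\log M)\big)=\tilde O(LK).$$
It involves at most $L$ of the variables $\lambda_j$. Reverse-mode differentiation computes all partial derivatives of an arithmetic program at a constant multiple of its cost (Baur and Strassen, 1983). Initialization and reporting cost $\tilde O(M)$ per copy. Summing over the trees and the $rr'$ copies proves the theorem. ∎

**Consistency of the estimates.** Suppose every marginal gain of feature $i$ is at least as large in $f'$ as in $f$. Then $\psi_i(f')\ge\psi_i(f)$, so with probability at least $1-2\delta$,
$$\hat\psi_i(f')+\tau\ \ge\ \frac{1-\varepsilon}{1+\varepsilon}\,\big(\hat\psi_i(f)+\tau\big).$$
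As in Theorem 2, the models must be chosen independently of the seeds.

Two further properties hold exactly, by (11). For fixed bins, parameters and seeds, ensembles computing the same function receive identical estimates. A feature on which the function does not depend receives zero, even if the trees split on it.

**Bit lengths.** Suppose the leaf values and bin probabilities are $b$-bit fixed-point numbers. Round $\sqrt t$, $1/q(t)$ and the Haar normalizing factors to relative accuracy $O(\varepsilon/D)$. Each product Haar coefficient of $g_{i,t}$ involves at most $2D$ rounded factors, so it changes by a factor $1\pm O(\varepsilon)$. This affects only the constants in the proof.

Since $q$ is increasing, every sampled $t$ exceeds $\delta/(rr')$ except with probability $\delta$. All values in the program and its derivatives are then binary fractions with $\tilde O(Db)$ bits, and can be computed exactly. When $D$ and $b$ are $O(\log L)$, as in Theorem 1, bit complexity adds only polylogarithmic factors. The gap between Theorems 1 and 2 is therefore not due to real arithmetic.

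## 5 The memory of Gain Sketch is nearly optimal

Classical gain is deterministic and keeps one counter per feature. The following unconditional result shows that a consistent one-pass method with small memory needs both randomness and more storage per feature.

**Theorem 3.** *Let $\theta$ be any consistent gain attribution and let $0<\varepsilon\le1/2$. Consider algorithms that read the trees once and then report every $\theta_i$ within a factor $1\pm\varepsilon$. Even for uniform features and trees with at most four leaves:*

*(a) An algorithm that succeeds with probability $2/3$ must keep $\Omega(M/\varepsilon^2)$ bits between trees, on some ensemble of $O(M/\varepsilon^2)$ trees.*

*(b) A deterministic algorithm must keep $\Omega(T)$ bits on some ensemble of $T$ trees, even when $M=1$.*

*Proof.* If $f=\sum_if_i(x_i)$, Lemma 1 and Definition 1 give $\theta_i(f)=\theta_i(f_i)=\operatorname{Var}f_i$.

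Divide $[0,1]$ into $2m$ equal bins. Let $e_s$ equal $\sqrt m$ on bin $2s-1$, equal $-\sqrt m$ on bin $2s$, and vanish elsewhere. The functions $e_1,\dots,e_m$ are orthonormal and have mean zero. Each is a tree with at most four leaves.

(a) We reduce from the Index problem. Alice holds $N$ bits and sends one message to Bob, who must recover a bit of his choice with probability $2/3$. This requires $\Omega(N)$ bits, even with shared randomness (Kremer et al., 1999).

Take $m=\lfloor1/(2\varepsilon)\rfloor^2$, and view Alice's input as signs $u_{is}$ for $i\le M$ and $s\le m$. She feeds the trees $u_{is}e_s(x_i)$ to the algorithm and sends its state to Bob. To learn $u_{is}$, he appends the tree $\sqrt m\,e_s(x_i)$. Then
$$\theta_i=(m-1)+(u_{is}+\sqrt m)^2=2m\big(1+u_{is}/\sqrt m\big).$$
Since $\varepsilon<1/\sqrt m$, the estimate determines $u_{is}$. The state must therefore have $\Omega(Mm)=\Omega(M/\varepsilon^2)$ bits.

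(b) Take $M=1$ and $m=\lfloor T/2\rfloor$, and feed in the trees $u_se_s$. Suppose two different sign vectors $u,u'$ lead to the same state. Append the trees $-u_se_s$ in both cases. The first model has attribution zero and the second has positive attribution, so one answer is wrong. Hence there are at least $2^m$ states. ∎

## 6 Conclusion

For squared error and independent features, exact consistency takes essentially quadratic time under the Orthogonal Vectors hypothesis, whichever attribution rule is used. Approximate consistency is much cheaper. Gain Sketch estimates all dataset-level SHAP values in one pass, with nearly optimal memory and a cost per tree that is nearly linear in its size, up to the factor $K$.

These results are theoretical: we have not measured running times or analyzed floating-point error. Relative-error algorithms of similar speed for dependent features, and for losses such as cross-entropy, remain open.
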